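# The influence of the ordering on the PSD method for consistently ordered matrices with a skew-Hermitian Jacobi matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the preconditioned simultaneous displacement (PSD) method for imaginary Jacobi eigenvalues rests on a functional relationship that requires the red–black ordering. We ask what remains of this theory in the other consistent orderings. We assume that the parameters are real and that the Jacobi matrix is skew-Hermitian with spectrum in $\pm i[\underline\mu,\bar\mu]$. A sharp inequality, which transfers the spectral gap of the Jacobi matrix to the preconditioned problem, replaces the relationship. It yields explicit parameters with which every consistent ordering attains the published red–black value of $1-S^2$, where $S$ is the spectral radius, up to the factor $1-2/\bar\mu$. The published value is not always the red–black optimum. As $\bar\mu\to\infty$, the true optimum is attained asymptotically in every consistent ordering if $1+\underline\mu^2\le(1+\bar\mu^2)^{1/2}$, or if $\underline\mu/\bar\mu\to a\in[1/\sqrt2,1)$. This fails if $0<a<2-\sqrt3$. For $\bar\mu\neq1$ we also find exactly the parameters for which the SSOR method converges for all such matrices with Jacobi spectral radius at most $\bar\mu$.

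*AMS classification:* 65F10, 15A42

*Keywords:* Iterative method; Consistent ordering; Skew-Hermitian matrices; Symmetric SOR method

## 1. Introduction

Consider the system $Au=b$ with $A=D-C_L-C_U$. Here $D$ is block diagonal, and $C_L$, $C_U$ are strictly lower and upper block triangular. Put $L=D^{-1}C_L$, $U=D^{-1}C_U$ and $B=L+U$. The PSD method of Evans and Missirlis [7] has the iteration matrix

$$\mathscr D_{\tau,\omega}=I-\tau\mathscr B_\omega,\qquad \mathscr B_\omega=(I-\omega U)^{-1}(I-\omega L)^{-1}D^{-1}A,\qquad \tau,\omega\in\mathbb R. \tag{1}$$

The choice $\tau=\hat\omega:=\omega(2-\omega)$ gives the SSOR matrix $\mathscr S_\omega$. We write $S(\cdot)$ for the spectral radius.

Louka, Missirlis and Tzaferis [9] analysed (1) when $B$ has the red–black form, that is, when it is a $2\times2$ block matrix with zero diagonal blocks. If $B$ has the imaginary eigenvalues $\pm i\mu$, the eigenvalues $\lambda$ of $\mathscr B_\omega$ then satisfy

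$$(1-\lambda)^2+\mu^2(1-\hat\omega\lambda)=0 . \tag{2}$$

This relationship goes back to D'Sylva and Miles [6]. It identifies PSD with the extrapolated SOR (ESOR) method of [10]. PSD therefore gains an order of magnitude in the imaginary case, and it also profits from a gap of the Jacobi spectrum around the origin.

The two methods differ in one important respect. The eigenvalues of ESOR are the same in all consistent orderings [13], whereas (2) is in general false for PSD outside the red–black form. For example, it fails for a five-point convection operator in the natural ordering. It is thus natural to ask whether the gains found in [9] belong to the eigenvalues or to the ordering.

We answer this question for shifted skew-Hermitian matrices. Theorem 4.1 shows that the convergence factor given in [9] survives, asymptotically, in every consistent ordering. Theorem 4.2 shows that the survival of the true red–black optimum depends on the width of the gap. The main tool is Lemma 2.1.

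Niethammer [12] studied SOR for skew-symmetric Jacobi matrices. Preconditioners of the product form (1) for dominant skew-symmetric parts have been studied by Krukier and coauthors (see [8]) and by Botchev and Golub [5]. The Rayleigh quotient argument for Theorem 3.1(a) is of the kind used there. Exact SSOR convergence domains are known for $H$-matrices [11] and for red–black $H$-matrices [1]. We know of no earlier sharp result on the effect of the gap outside the red–black form.

Section 2 derives two substitutes for (2). Section 3 treats convergence, and Section 4 treats the choice of parameters. Section 5 compares PSD with ESOR and SSOR, and Section 6 lists what remains open.

## 2. The functional relationships

We assume that $D$ is Hermitian positive definite and that $C_U=-C_L^*$. After a similarity by $D^{1/2}$ we may take

$$D=I,\qquad L=iX,\qquad U=iX^*,\qquad B=iK,\qquad K=X+X^*.$$

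The matrix $A$ is *consistently ordered* if the characteristic polynomial of $zL+z^{-1}U$ does not depend on $z\ne0$. For $0\le\underline\mu\le\bar\mu$ with $\bar\mu>0$, let $\mathcal C(\underline\mu,\bar\mu)$ be the class of all such consistently ordered matrices, of any order $N$, whose Jacobi eigenvalues lie in $\pm i[\underline\mu,\bar\mu]$. Throughout, $A$ belongs to this class and $\|\cdot\|$ is the Euclidean norm.

For $|z|=1$, the Hermitian matrices $K(z)=zX+\bar zX^*$ all have the same spectrum. This spectrum is symmetric about $0$, since $K(-1)=-K$. Moreover,

$$XX^*+X^*X=\tfrac12\left(K(1)^2+K(i)^2\right)\le\bar\mu^2I, \tag{3}$$

so $\|L\|\le\bar\mu$. With $M=(I-\omega L)(I-\omega U)$ we have $\mathscr B_\omega=M^{-1}A$, $\det M=1$ and

$$A-\lambda M=(1-\lambda)I-i(1-\omega\lambda)K+\lambda\omega^2XX^*. \tag{4}$$

**Lemma 2.1.** *Let $\underline\mu>0$. Then $N=2n$ is even, $\|X\|\ge\underline\mu$, and the following hold.*

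(a) *For each $0\le q<1$, the matrix $(1-q^2)XX^*+q\underline\mu K-\underline\mu^2I$ is positive semidefinite on some subspace of dimension $n$.*

(b) *There is a subspace $E$ of dimension $n$ on which $x^*Kx=0$ and $\|X^*x\|^2\le(\bar\mu^2-\underline\mu^2)\|x\|^2$.*

**Proof.** Consistent ordering gives $\det(X^*+z^2X)=z^N\det K$, and $\det K\ne0$. Hence $N=2n$ and $\det(X^*+wX)=w^n\det K$. By the Weierstrass form of this regular pencil, there are an $n$-dimensional subspace $E$ on which $X$ is injective and a nilpotent map $T:E\to E$ with $X^*x=XTx$ for $x\in E$. For $x,x'\in E$,

$$x^*Xx'=(XTx)^*x'=(Tx)^*X^*x'=(Tx)^*X(Tx').$$

Iterating gives $x^*Xx'=0$. With respect to $E\oplus E^\perp$ we can therefore write

$$X=\begin{bmatrix}0&V^*\\G&\Delta\end{bmatrix},\qquad G\text{ invertible},\quad V=GT.$$

In particular, $R=-(G^*)^{-1}V^*$ is nilpotent.

The matrix $K(z)-\underline\mu I$ has exactly $n$ negative eigenvalues, and its leading block is $-\underline\mu I_n$. The Schur complement of that block is therefore positive semidefinite:

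$$(zG+\bar zV)(zG+\bar zV)^*+\underline\mu(z\Delta+\bar z\Delta^*)\ge\underline\mu^2I,\qquad|z|=1.$$

Apply this to $\sum_jy_jz^j$, where $(y_j)_{j\in\mathbb Z}$ is a square summable sequence in $E^\perp$, and integrate over the unit circle. We obtain

$$\sum_j\|G^*y_{j+1}+V^*y_{j-1}\|^2+2\underline\mu\operatorname{Re}\sum_jy_{j+1}^*\Delta y_j\ge\underline\mu^2\sum_j\|y_j\|^2. \tag{5}$$

Given $y\in E^\perp$, choose

$$y_{-k}=q^ky\quad(k\ge0),\qquad y_{2k-1}=0,\quad y_{2k}=R^ky\quad(k\ge1).$$

In the first sum of (5), the terms with $j\ge1$ vanish, the term $j=0$ equals $q^2\|V^*y\|^2$, and the remaining terms add up to $\|G^*y+q^2V^*y\|^2/(1-q^2)$. The second sum equals $q\,y^*\Delta y/(1-q^2)$. The third is at least $\|y\|^2/(1-q^2)$. Multiplying by $1-q^2$ and regrouping, we find

$$(1-q^2)\|G^*y\|^2+q^2\|(G+V)^*y\|^2+2q\underline\mu\operatorname{Re}y^*\Delta y\ge\underline\mu^2\|y\|^2. \tag{6}$$

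Now let $x=\big(q(G+V)^*y/\underline\mu,\ y\big)$. These vectors form a subspace of dimension $n$. They satisfy $\|X^*x\|\ge\|G^*y\|$ and

$$q\underline\mu\,x^*Kx-\underline\mu^2\|x\|^2=q^2\|(G+V)^*y\|^2+2q\underline\mu\operatorname{Re}y^*\Delta y-\underline\mu^2\|y\|^2 .$$

Thus (6) proves (a). For $q=0$, (6) gives $\|G^{-1}\|\le1/\underline\mu$, so $\|Xx\|\ge\underline\mu\|x\|$ on $E$. Together with (3), this proves the remaining assertions. □

The upper bound $(1-q^2)XX^*+q\bar\mu K\le\bar\mu^2I$ belongs to the theory of the numerical radius of Berger [4] and Ando [2], and it follows from the maximum principle. Lemma 2.1(a) is a reverse inequality, on half of the space, in which the inner edge of the spectrum replaces the outer one.

**Theorem 2.1.** *Let $\underline\mu>0$, $0<c<\|L\|^{-2}$ and $H=I-cXX^*$. Then*

$$\|H^{1/2}K^{-1}H^{1/2}\|^2\le\underline\mu^{-2}-c. \tag{7}$$

*Equality holds for red–black matrices with the Jacobi eigenvalue $i\underline\mu$.*

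**Proof.** Take $q=(1-c\underline\mu^2)^{1/2}$. The matrix in Lemma 2.1(a) is then $\underline\mu(qK-\underline\mu H)$. Hence $H^{-1/2}KH^{-1/2}$ has $n$ eigenvalues that are at least $\underline\mu/q$. The same argument for $-X$ gives $n$ eigenvalues that are at most $-\underline\mu/q$. These are all the eigenvalues, and (7) follows.

A red–black matrix splits, by the singular value decomposition, into blocks $X=\left[\begin{smallmatrix}0&0\\\mu&0\end{smallmatrix}\right]$. For such a block the left side of (7) is $\mu^{-2}-c$. □

The second substitute for (2) uses only $\bar\mu$.

**Lemma 2.2.** *Let $0<\omega<2$, and let $\eta^2\ne0$ be an eigenvalue of $\mathscr S_\omega$. Put $\gamma=1/\omega-1/2$ and $\xi=(1-\eta)/(1+\eta)$. Then there are real numbers $p_+,p_-,p$ of modulus at most $\bar\mu/2$ such that*

$$\left(\gamma\xi-\tfrac12+ip_+\right)\left(\gamma\xi^{-1}-\tfrac12+ip_-\right)=p^2. \tag{8}$$

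**Proof.** Since $A$ is nonsingular, $\eta\ne\pm1$. Let $x$ be an eigenvector, and let $\eta y$ be the result of the forward sweep applied to $x$. With $r=1-\omega$,

$$\eta(I-\omega L)y=(rI+\omega U)x,\qquad\eta(I-\omega U)x=(rI+\omega L)y.$$

Write $X=P+iQ$ with $P=K/2$ and $Q=K(-i)/2$, so that $\|P\|,\|Q\|\le\bar\mu/2$. Put $v_\pm=x\pm y$. The sum and the difference of the two equations are

$$\left(\gamma\xi-\tfrac12+iP\right)v_+=-Qv_-,\qquad\left(\gamma\xi^{-1}-\tfrac12+iP\right)v_-=-Qv_+.$$

Multiply these by $v_+^*$ and $v_-^*$, respectively, and take the product. This gives (8), where $p_\pm$ are the Rayleigh quotients of $P$ at $v_\pm$ and $p=|v_+^*Qv_-|/(\|v_+\|\|v_-\|)$. If one of $v_\pm$ vanishes, the equation for the other gives (8) with $p=0$. □

## 3. Convergence

### 3.1. The PSD method

For any $\ell>0$ with $\ell\ge\|L\|$, for instance $\ell=\bar\mu$, define

$$\omega_\ell=\frac{2}{1+\sqrt{1+4\ell^2}},\qquad\text{so that}\qquad\omega_\ell^2\ell^2=1-\omega_\ell. \tag{9}$$

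If $\underline\mu>1$, let $d_0\in(0,1)$ be the larger root of

$$d_0^2=\underline\mu^{-2}-(1-d_0)\ell^{-2}. \tag{10}$$

**Theorem 3.1.** *Let $\omega=\omega_\ell$, let $\lambda$ be an eigenvalue of $\mathscr B_\omega$, and put $W=(1-\omega\lambda)/(\lambda-1)$.*

(a) *Either $\lambda=1$ or $\operatorname{Re}W\ge0$. Thus $\lambda$ lies in the disc with diameter $[1,1/\omega]$, and PSD converges for $0<\tau<2\omega$.*

(b) *If $\underline\mu>1$, then $\lambda\ne1$ and $|W|\le d_0$.*

**Proof.** Let $\Xi=XX^*/\ell^2$, so that $0\le\Xi\le I$. By (4) and (9), an eigenvector $x$ satisfies

$$(\lambda-1)(I-\Xi)x=(1-\omega\lambda)(\Xi-iK)x. \tag{11}$$

If $\lambda=1$, then $x^*\Xi x=0$, so $\Xi x=0$ and $Kx=0$. This forces $\underline\mu=0$.

Let $\lambda\ne1$, and put $\alpha=x^*(I-\Xi)x$ and $\beta=x^*\Xi x$. Then $\alpha=W(\beta-ix^*Kx)$. If $\alpha=0$, then $\beta>0$ and $W=0$. Otherwise $\operatorname{Re}(1/W)=\beta/\alpha\ge0$. This proves (a).

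For (b) we may assume $\alpha>0$. Let $H=I-(1-d_0)\Xi$. Theorem 2.1 and (10) give $\|H^{1/2}x\|\le d_0\|H^{-1/2}Kx\|$. By (11), $iKx=\Xi x-W^{-1}(I-\Xi)x$. For each eigenvalue $s$ of $\Xi$, the Cauchy–Schwarz inequality gives

$$\left|s-\frac{1-s}{W}\right|^2\le(1-s+d_0s)\left(\frac{1-s}{|W|^2}+\frac{s}{d_0}\right).$$

Hence $\alpha+d_0\beta\le d_0^2\left(\alpha/|W|^2+\beta/d_0\right)$, that is, $|W|\le d_0$. □

For $\ell=\bar\mu$, the range of $\tau$ in (a) cannot be enlarged, because $\lambda=1/\omega$ solves (2) for $\mu=\bar\mu$.

### 3.2. The SSOR method

Since $\det\mathscr S_\omega=(1-\omega)^{2N}$, only $0<\omega<2$ is of interest. For $\bar\mu\ge1$ put

$$\omega_c=\frac{2}{1+\bar\mu+\sqrt{\bar\mu^2-1}}.$$

**Theorem 3.2.** *Let $0<\omega<2$.*

(a) *If $\bar\mu<1$, or if $\bar\mu\ge1$ and $\omega<\omega_c$, then SSOR converges for every $A\in\mathcal C(0,\bar\mu)$.*

(b) *If $\bar\mu>1$ and $\omega\ge\omega_c$, then $S(\mathscr S_\omega)\ge1$ for some tridiagonal $A\in\mathcal C(0,\bar\mu)$.*

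**Proof.** (a) For $L=0$ the spectral radius is $(1-\omega)^2<1$. Suppose that $S(\mathscr S_\omega)\ge1$. By continuity, after $L$ is scaled by a factor in $(0,1]$, there is an eigenvalue with $|\eta|=1$. Then $\xi=i\theta$ with $\theta$ real and nonzero. The imaginary and real parts of (8) give

$$s:=\gamma\theta+p_+=\gamma/\theta-p_-,\qquad p^2=\tfrac14+s^2.$$

Hence $\bar\mu\ge1$ and $|s|\le\frac12\sqrt{\bar\mu^2-1}$. Also $\gamma^2=(s-p_+)(s+p_-)\le(|s|+\bar\mu/2)^2$. These inequalities say that $\omega\ge\omega_c$.

(b) Put $h=\bar\mu/2$ and $s=(h^2-\frac14)^{1/2}$, so that $0<\gamma\le s+h$. Let $X$ have the subdiagonal $u,v,u,v,\dots$ and zeros elsewhere, where $u=h+m$, $v=h-m$ and $0<m\le h$. Then $\|K\|\le u+v=\bar\mu$. With $r=1-\omega$,

$$M(\mathscr S_\omega-\nu I)=(r^2-\nu)I+i\omega(r+\nu)K-\omega^2(1-\nu)XX^*. \tag{12}$$

The determinant of this tridiagonal matrix is real for real $\nu$, and it tends to $+\infty$ as $\nu\to-\infty$. At $\nu=-1$ it is a positive multiple of

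$$D_N=\det(\delta I-iK-2XX^*),\qquad\delta=2\gamma^2+\tfrac12.$$

It therefore suffices to find $N$ with $D_N\le0$.

If $x_k$ is the $k$th subdiagonal entry of $X$, then $D_{k+1}=(\delta-2x_k^2)D_k+x_k^2D_{k-1}$. It follows that $D_{k+2}=\Theta D_k-u^2v^2D_{k-2}$, where $\Theta=(\delta-2u^2)(\delta-2v^2)+u^2+v^2$. A direct computation gives

$$\Theta-2uv=4\left(\gamma^2-(s+m)^2\right)\left(\gamma^2-(s-m)^2\right).$$

If $\gamma=s+h$, take $m=h$. Then $v=0$ and $D_2=\Theta=0$.

Otherwise choose $m<h$ with $|\gamma-s|<m<\gamma+s$, so that $\Theta<2uv$. The numbers $e_j=D_{2j+1}/(uv)^j$ satisfy $e_{j+1}-2e_j+e_{j-1}=-\kappa e_j$ with $\kappa>0$. If they were all positive, the sequence would be concave and hence nondecreasing. Its second differences would then be at most $-\kappa e_0$, which is impossible for a positive sequence. □

The number $\omega_c$ is the threshold $\omega_{13}$ of [9]. For $\bar\mu>1$, a red–black matrix has the two convergence intervals $(0,\omega_c)$ and $(2-\omega_c,2)$, and each contains one of the two optimum values of $\omega$ in [9]. The first interval is valid in every consistent ordering, while no point of the second is valid for the whole class.

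## 4. Optimum parameters

We compare two numbers. The first is the red–black optimum

$$S_0=\inf_{\tau,\omega}\ \max\{|1-\tau\lambda|:\ \lambda\text{ solves (2) for some }\mu\in[\underline\mu,\bar\mu]\}.$$

The second is the optimum over all consistent orderings,

$$S_*=\inf_{\tau,\omega}\ \sup_{A\in\mathcal C(\underline\mu,\bar\mu)}S(\mathscr D_{\tau,\omega}).$$

Clearly $S_0\le S_*$. Put $\Lambda=\sqrt{1+\bar\mu^2}$ and $\chi=\max\{1+\underline\mu^2,\Lambda\}$. The convergence factor given in [9] is

$$\Phi=\frac{1}{\Lambda+1}\left(\frac{(\chi-1)(\Lambda^2-\chi)}{\chi}\right)^{1/2}. \tag{13}$$

For $\chi>\Lambda$ this is formula (59) of [9]. For $\chi=\Lambda$ it is the SOR value $(\Lambda-1)/(\Lambda+1)$, formula (60) there.

For $0<a<1$ we also put

$$\rho_a=\left(\frac{1-a^2}{1+a^2}\right)^{1/2},\qquad t=(1-\rho_a^2)^{-1/2}=\left(\frac{1+a^2}{2a^2}\right)^{1/2}.$$

### 4.1. The red–black ordering

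**Lemma 4.1.** (a) *We have $S_0\ge\Phi^2(\Lambda+1)/(\Lambda-1)$. In particular $S_0\ge\Phi^2$, and $S_0\ge\Phi$ if $\chi=\Lambda$.*

(b) *Let $\bar\mu\to\infty$ and $\underline\mu/\bar\mu\to a\in(0,1)$. Then $S_0\to\rho_a$. Any parameters that attain this limit satisfy $\tau\hat\omega\bar\mu^2\to2$ and $\tau^2\bar\mu^2\to t^{-2}$.*

**Proof.** With $m=\mu^2$ and $k=\tau\hat\omega$, the numbers $\nu=1-\tau\lambda$ are the zeros of

$$f_m(\nu)=(\nu-1+\tau)^2+m\left(\tau^2-k(1-\nu)\right).$$

A real monic quadratic $f$ has its zeros in $|\nu|\le\rho$, where $\rho>0$, if and only if $|f(0)|\le\rho^2$ and $f(\pm\rho)\ge0$. These conditions are also necessary when $\rho=0$. They are convex in $m$, so the maximum in the definition of $S_0$ occurs at $\underline\mu$ or $\bar\mu$. Let $\rho$ be this maximum for given parameters, and let $\bar m=\bar\mu^2$.

(a) Take $m=\chi-1\in[\underline\mu^2,\bar m]$ and $w=1+\rho-\tau$. In the inequality $(1+\rho)\bar m\,(f_m(0)-\rho^2)\le mf_{\bar m}(-\rho)$ the parameter $k$ cancels, leaving

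$$\bar m\left[(1-\rho)w^2-2\rho\tau w+m\rho\tau^2\right]\le mw^2.$$

If $w=0$, then $\rho=0$ and $\tau=1$. This is impossible, since $\nu^2+m(1-k+k\nu)$ is never equal to $\nu^2$. Using $m\tau^2-2\tau w\ge-w^2/m$, we conclude that

$$\rho\ge\frac{m(\bar m-m)}{\bar m(1+m)}=\Phi^2\,\frac{\Lambda+1}{\Lambda-1}.$$

(b) If $\rho$ stays bounded, so do the coefficients of $f_{\bar m}$ and $f_{\underline\mu^2}$. Subtracting the two polynomials shows that $k\bar m$ and $\tau^2\bar m$ are bounded. Pass to limits $\kappa$ and $\delta$ of these numbers, and to a limit of $\rho$. The polynomials

$$(\nu-1)^2+s\left(\delta-\kappa(1-\nu)\right),\qquad a^2\le s\le1,$$

then have their zeros in $|\nu|\le\rho$. Hence

$$1-\rho^2\le a^2(\kappa-\delta),\qquad\kappa-\delta\pm\kappa\rho\le(1\pm\rho)^2.$$

Adding the last two inequalities gives $\kappa-\delta\le1+\rho^2$, so $\rho\ge\rho_a$. Equality forces $\kappa=2$ and $\delta=1-\rho_a^2$.

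Conversely, these limits are produced by $\omega=t/\bar\mu$ and $\tau=1/(t\bar\mu)$. The limiting polynomials then take the value $1-s(1+\rho_a^2)\in[-\rho_a^2,\rho_a^2]$ at $0$, and the values $(1-s)(1\mp\rho_a)^2\ge0$ at $\pm\rho_a$. □

**Remark.** In case (b) we have $\Phi\to\sqrt{1-a^2}>\rho_a$. The parameters of Theorem 4.3 in [9] are therefore not always optimum. For instance, $\underline\mu^2=49$ and $\bar\mu^2=99$ give $\Phi=7/11\approx0.636$, whereas $\hat\omega=2/9$ and $\tau=1/12$ give $\sqrt{11}/6\approx0.553$. The real analogue of (13) appears in [3], which has a corrigendum that we have not consulted. We use Lemma 4.1 as a benchmark and claim no priority for it.

### 4.2. Arbitrary consistent orderings

**Theorem 4.1.** *Let $A\in\mathcal C(\underline\mu,\bar\mu)$, let $\ell>0$ satisfy $\ell\ge\|L\|$, and let $\omega=\omega_\ell$. Put $d=\min\{d_0,\sqrt\omega\}$ if $\underline\mu>1$, and $d=\sqrt\omega$ otherwise. Then, for $\tau=(\omega+d^2)/(1+d^2)$,*

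$$S(\mathscr D_{\tau,\omega})\le\Psi:=\frac{(1-\omega)\,d}{\sqrt{(1+d^2)(\omega^2+d^2)}}. \tag{14}$$

*For $\ell=\bar\mu$ these parameters depend only on $\underline\mu$ and $\bar\mu$, and*

$$1-\Psi^2\ge\left(1-\frac2{\bar\mu}\right)(1-\Phi^2). \tag{15}$$

**Proof.** Since $\lambda=(1+W)/(\omega+W)$, we have

$$1-\tau\lambda=\frac{1-\omega}{1+d^2}\cdot\frac{W-d^2}{W+\omega}.$$

By Theorem 3.1(a),

$$\left|\frac{W-d^2}{W+\omega}\right|^2\le\frac{|W|^2+d^4}{|W|^2+\omega^2}.$$

If $d^2=\omega$, the right side equals $1$ and (14) follows, also for $\lambda=1$. If $d^2<\omega$, the right side increases with $|W|$, and $|W|\le d$ by Theorem 3.1(b). This again gives (14).

For (15) we may assume $\bar\mu>2$. Put $\Lambda'=1/\omega$ and $\chi'=(1+d^2)/(\omega^2+d^2)$. Then $\Lambda\le\Lambda'\le\Lambda+\frac12$ and $\chi'\ge\Lambda'$. Moreover,

$$1-\Phi^2=\frac{(\chi+\Lambda)^2}{\chi(1+\Lambda)^2},\qquad1-\Psi^2=\frac{(\chi'+\Lambda')^2}{\chi'(1+\Lambda')^2}.$$

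We claim that $\chi'\ge(1-1/\bar\mu)\chi$. This is clear if $\chi=\Lambda$. Otherwise $\underline\mu>1$. With $a=\underline\mu/\bar\mu$, relations (9) and (10) and the bound $d_0\le1/\underline\mu$ give

$$\chi'\ge\frac{1+d_0^2}{\omega^2+d_0^2}=\frac{\chi-a^2(1-d_0)}{1+a^2(d_0-\omega)}\ge\chi\,\frac{1-\bar\mu^{-2}}{1+\bar\mu^{-1}},$$

which proves the claim.

For $x\ge\Lambda$, the function $(x+\Lambda)^2/x$ increases, while its quotient by $x$ decreases. Hence

$$\frac{(\chi'+\Lambda')^2}{\chi'}\ge\left(1-\frac1{\bar\mu}\right)\frac{(\chi+\Lambda)^2}{\chi}.$$

Since also $(1+\Lambda)^2/(1+\Lambda')^2\ge1-1/\bar\mu$, inequality (15) follows. □

**Theorem 4.2.** *Let $\bar\mu>2$.*

(a) *For every $\underline\mu$, we have $1-S_*\ge\left(\frac12-\frac1{\bar\mu}\right)(1-S_0)$.*

(b) *If $1+\underline\mu^2\le\Lambda$, then $\left(1-\frac2{\bar\mu}\right)(1-S_0^2)\le1-S_*^2\le1-S_0^2$.*

*Now let $\bar\mu\to\infty$ and $\underline\mu/\bar\mu\to a$.*

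(c) *If $1/\sqrt2\le a<1$, then $S_*\to\rho_a$. The limit is attained with $\omega=t/\bar\mu$ and $\tau=1/(t\bar\mu)$.*

(d) *If $0<a<2-\sqrt3$, then $\liminf S_*>\rho_a$.*

**Proof.** Parts (a) and (b) follow from (15), Lemma 4.1(a) and $S_0\le S_*\le\Psi$.

(c) Take any sequence of matrices from the respective classes, and an eigenvalue $\lambda$ of each $\mathscr B_\omega$. Put $\tilde X=X/\bar\mu$ and $\tilde K=K/\bar\mu$. Since $M=\omega A+(1-\omega)I-t^2\tilde X\tilde X^*$, the number $\bar\mu/\lambda-t$ is an eigenvalue of

$$(I/\bar\mu-i\tilde K)^{-1}\left((1-\omega)I-t^2\tilde X\tilde X^*\right).$$

It is therefore bounded, and we may assume that it tends to some $\sigma$. We have

$$|t^2-1+t\sigma|^2-(t^2-1)|t+\sigma|^2=|\sigma|^2-(t^2-1),$$

and the limit of $1-\tau\lambda$ is $(t^2-1+t\sigma)/(t(t+\sigma))$ when $\sigma\neq-t$. It thus suffices to prove

$$|\sigma|^2\le t^2-1=a^{-2}-t^2. \tag{16}$$

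Note that $1<t^2\le3/2$.

*Case 1: $\operatorname{Re}\sigma=0$.* Let $\sigma=is$. Changing the sign of $X$ if necessary, assume $s\ge0$. The smallest singular value of the Hermitian matrix

$$F=t^2\tilde X\tilde X^*+s\tilde K-I$$

tends to zero. Suppose that (16) fails, so that $a':=(s^2+t^2)^{-1/2}<a$. Put $q=sa'<1$ and $\tilde a=\underline\mu/\bar\mu$. Then

$$a'^2F=\frac{a'}{\tilde a}\left[(1-q^2)\tilde X\tilde X^*+q\tilde a\tilde K-\tilde a^2I\right]+\left(1-\frac{a'}{\tilde a}\right)(1-q^2)\tilde X\tilde X^*+a'(\tilde a-a')I.$$

By Lemma 2.1(a), $F$ has $N/2$ eigenvalues that are at least $a/a'-1+o(1)$. By Lemma 2.1(b), it has $N/2$ eigenvalues that are at most $t^2(1-a^2)-1+o(1)\le-\frac14+o(1)$. The spectrum of $F$ therefore stays away from zero, a contradiction.

*Case 2: $\operatorname{Re}\sigma\ne0$.* Apply Lemma 2.2 with $\eta^2=1-\hat\omega\lambda$. Since $1/\lambda=\hat\omega(\xi+\xi^{-1}+2)/4$, we may pass to a limit $\xi=\varrho e^{i\varphi}\ne0$, and then $\sigma=t(\xi+\xi^{-1})/2$. In particular $\cos\varphi\ne0$. Dividing (8) by $\gamma^2$ and passing to the limit, we obtain real $u,v,c$ with

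$$(\xi+iu)(\xi^{-1}+iv)=c^2,\qquad u^2,v^2,c^2\le\vartheta:=t^2/4\le3/8.$$

The imaginary part gives $u=-v\varrho^2$. Both $u$ and $v$ are nonzero, because $c^2\ne1$. With $g^2=-uv$, the real part gives $4g^2\sin^2\varphi=(1+g^2-c^2)^2$. Therefore

$$|\xi+\xi^{-1}|^2=(\varrho-\varrho^{-1})^2+4\cos^2\varphi=4+\frac{(|u|-|v|)^2-(1+g^2-c^2)^2}{g^2}.$$

So (16) is equivalent to

$$(|u|-|v|)^2+g^2/\vartheta\le(1+g^2-c^2)^2.$$

Write $g^2=\vartheta-e$, where $0\le e<\vartheta$. Then $(|u|-|v|)^2\le e^2/\vartheta$ and $1+g^2-c^2\ge1-e$. It remains to check that $e^2/\vartheta+1-e/\vartheta\le(1-e)^2$, which follows from $e(1-\vartheta)\le1-2\vartheta$. This last inequality holds because $\vartheta^2-3\vartheta+1>0$ for $\vartheta\le3/8$.

(d) Suppose that, along a subsequence, some parameters attain the limit $\rho_a$ on the whole class. By Lemma 4.1(b) we may assume that $\tau\bar\mu\to\varepsilon/t$ and $\hat\omega\bar\mu\to2\varepsilon t$, with $\varepsilon=\pm1$. We may further assume that either $\omega\bar\mu\to\varepsilon t$ or $\omega\to2$.

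Let $X$ be of order four with the subdiagonal $(u,v,u)$, where $u^2=\underline\mu\bar\mu$ and $v=\bar\mu-\underline\mu$. The eigenvalues of $K$ are $\pm\underline\mu$ and $\pm\bar\mu$. Put $e=1-\lambda$, $f=1-\hat\omega\lambda$ and $g=\lambda\omega^2$. Expanding (4) gives

$$\det(A-\lambda M)=(e^2+f\underline\mu^2)(e^2+f\bar\mu^2)+u^2v^2fg\,(2e+gu^2). \tag{17}$$

Evaluate this at $\lambda=\bar\mu\zeta$ with $\zeta=\varepsilon t(1+\rho_a)$. Then $f\to f_0=1-2t^2(1+\rho_a)<0$, and the first term of (17) is $o(\bar\mu^4)$. If $\omega\to2$, the second term divided by $\bar\mu^4$ tends to $-\infty$. Otherwise it tends to

$$a(1-a)^2f_0\,t^2\zeta^2\,(t^2a-2),$$

which is negative because $t^2a>2$ for $a<2-\sqrt3$.

In both cases the limit remains negative when $\rho_a$ is replaced in $\zeta$ by a slightly larger fixed number $\rho'$. The polynomial (17) is real, monic and of degree four. It therefore has a real zero with $\varepsilon\lambda>\bar\mu t(1+\rho')$. For this zero $1-\tau\lambda\le-\rho'+o(1)$, a contradiction. □

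The proof of (d) uses only one matrix of order four and two red–black blocks of order two. The loss therefore occurs for their direct sum even if the parameters are tuned to that single matrix.

## 5. Comparisons

### 5.1. The ESOR method

The proof of Theorem 4.1 allows $d=\sqrt{\omega_\ell}$ for every $\underline\mu$. Since $1/\omega_\ell\le\ell+1$, the parameters $\omega=\omega_\ell$ and $\tau=2\omega/(1+\omega)$ give

$$1-S(\mathscr D_{\tau,\omega})\ge\frac{2}{\ell+2}. \tag{18}$$

In every consistent ordering, ESOR obeys (2) with its own relaxation parameter in place of $\hat\omega$ [10,13]. The proof of Lemma 4.1(a) holds for every real $\hat\omega$. Hence, if $B$ is singular and $S(B)=\bar\mu$, then ESOR has $1-S\le2/(\Lambda+1)$ for all parameters. The guarantee for PSD is thus governed by $\|L\|$, while ESOR is limited by $\bar\mu\ge\|L\|$.

For example, let $Z$ be the lower shift of order $m\ge2$, let $c>0$, and let

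$$B=c\left[(Z-Z^T)\otimes I+I\otimes(Z-Z^T)\right]$$

be the five-point convection matrix in the natural ordering. Here $B$ is singular, $\bar\mu=4c\cos\frac{\pi}{m+1}$ and $\|L\|\le2c$. By (18), PSD is asymptotically at least twice as fast as optimum ESOR as $c,m\to\infty$.

It was conjectured in [9] that the coincidence of PSD and ESOR is caused by the cyclic nature of $A$. The present matrix is two-cyclic, so cyclicity alone does not cause it.

### 5.2. The SSOR method

For $\underline\mu=0$ and the red–black ordering, optimum PSD and optimum SSOR coincide [9]. Over all consistent orderings they do not.

**Theorem 5.1.** *If $\bar\mu>1$, then for every real $\omega$,*

$$\sup_{A\in\mathcal C(0,\bar\mu)}S(\mathscr S_\omega)\ge1-\frac{8}{5\bar\mu}.$$

**Proof.** By Theorem 3.2 we may assume $0<\omega<\omega_c\le1/\bar\mu$. Let $X=hZ$, where $h=\bar\mu/2$ and $Z$ has order $m$. Put $r=1-\omega$ and

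$$\nu(\theta)=\frac{r^2-\omega^2h^2+2i\omega hr\cos\theta}{1-\omega^2h^2-2i\omega h\cos\theta},\qquad\nu(0)=\eta^2,\quad\eta=\frac{r+i\omega h}{1-i\omega h}.$$

For $\nu=\nu(\theta)$, the vector with entries $\sin((m+1-j)\theta)$ is annihilated by all rows of (12) except possibly the first. The first row gives the condition

$$\omega h(1-\nu)\sin m\theta-i(r+\nu)\sin((m+1)\theta)=0.$$

Put $\theta=z/m$ and let $m\to\infty$. The left side converges locally uniformly to $\left(\omega h(1-\eta^2)-i(r+\eta^2)\right)\sin z$. The constant factor vanishes only if $\eta^2=-\eta$, which is excluded by $0<|\eta|<1$. By Hurwitz's theorem there are solutions $z_m\to\pi$. Hence $\mathscr S_\omega$ has eigenvalues that tend to $\eta^2$. Finally, since $\omega\le1/\bar\mu$,

$$1-|\eta|^2\le\frac{2\omega}{1+\omega^2\bar\mu^2/4}\le\frac8{5\bar\mu}.\qquad\square$$

By (18) with $\ell=\bar\mu$, PSD has the strictly better guarantee on $\mathcal C(0,\bar\mu)$ when $\bar\mu>8$. Asymptotically, the ratio of the guaranteed rates is at least $5/4$.

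## 6. Remarks and conclusions

For skew-Hermitian Jacobi matrices, the gain of an order of magnitude found in [9] does not depend on the consistent ordering. Asymptotically, neither does the published gain from the spectral gap. The second optimum value of $\omega$, the equivalence with ESOR, and the optimality of SSOR for $\underline\mu=0$ do depend on it.

Some hypothesis beyond the location of the Jacobi eigenvalues is necessary. Let $B$ be tridiagonal of order three, with zero diagonal and $b_{12}b_{21}=-b_{23}b_{32}=s$. It is consistently ordered and nilpotent. Yet the eigenvalues of $\mathscr B_\omega$ solve

$$(1-\lambda)^3=s^2\omega^2\lambda(1-\hat\omega\lambda),$$

and for each $\omega\ne0$ they are unbounded as $s\to\infty$.

We have not determined $S_*$ exactly for finite $\bar\mu$. For $0<a<1/\sqrt2$, our results place its limit points in $[\rho_a,\sqrt{1-a^2}]$ but do not give their value. Whether the red–black optimum survives for $2-\sqrt3\le a<1/\sqrt2$ remains open.
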